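\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Equally informative finite dimensional quantum statistical models are related by positive maps if they are nondegenerate, but not in general}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the theory of comparison of experiments, a statistical model is judged by the risks that can be attained with it \cite{Blackwell}\cite{Torgersen}. For families of probability distributions, the randomization criterion turns this into a structural statement: one family is at least as informative as another exactly when a transition probability carries the first onto the second. In particular, the attainable risks determine a model up to mutual randomization. This paper asks whether they also determine a quantum model.

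Throughout, the parameter space $\Theta$ and the decision spaces $\mathcal{D}$ are finite, and Hilbert spaces are finite dimensional. Let $\{\rho_\theta\}$ and $\{\sigma_\theta\}$ be families of states on $\mathcal{H}$ and $\mathcal{K}$, where the spaces are cut down so that $\sum_\theta\rho_\theta$ and $\sum_\theta\sigma_\theta$ are invertible. We write $\{\rho_\theta\}\geq^c\{\sigma_\theta\}$ if, for every loss $l_\theta(d)$ and every measurement $\{M_d\}_{d\in\mathcal{D}}$ on $\mathcal{K}$, some measurement $\{M'_d\}$ on $\mathcal{H}$ satisfies
\[
\sum_d l_\theta(d)\tr M'_d\rho_\theta\leq\sum_d l_\theta(d)\tr M_d\sigma_\theta,\quad\forall\theta\in\Theta .
\]
If this holds in both directions, the models are \emph{equally informative}, and we write $\sim^c$. We write $\sim^c_k$ if only problems with $|\mathcal{D}|\leq k$ are considered.

No measurement statistics distinguish a model from its transpose. The natural candidates for randomizations are therefore the trace preserving positive maps $\Gamma$ with
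\begin{equation}
\Gamma(\rho_\theta)=\sigma_\theta,\quad\forall\theta\in\Theta. \label{transform}
\end{equation}
The relation $\geq^c$ does imply (\ref{transform}) when the $\sigma_\theta$ commute \cite{Buscemi}\cite{Jencova}, and for pairs of qubit states \cite{AU} (see \cite{DBS} for extensions). Matsumoto \cite{Matsumoto14} showed that it does not do so in general. In his example, however, one model is strictly more informative than the other, so the case of $\sim^c$ is left open.

Mutual convertibility by positive maps has since been characterized through minimal sufficient Jordan algebras by van Luijk and Wilming \cite{LW}. They also show that a given trace preserving positive map can be reversed on a dominated pair of states if it preserves all the testing errors. In our question no map is given in advance. Galke, van Luijk and Wilming \cite{GLW} asked for divergences which decide mutual convertibility, and Roy \cite{Roy} found such divergences for faithful pairs and completely positive maps. These can separate a pair from its transpose, so they are not determined by the attainable risks.

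We show that the answer is affirmative under a mild condition, and negative without it. Call $\{\rho_\theta\}$ \emph{nondegenerate} if some real linear combination of the $\rho_\theta$ has distinct nonzero eigenvalues, and the likelihood functions $\theta\mapsto\langle u_i|\rho_\theta|u_i\rangle$ of its eigenvectors $u_i$ are pairwise non-proportional.

\begin{theorem}\label{main}
Suppose that $\{\rho_\theta\}$ is nondegenerate and $n:=\dim\mathcal{H}\geq\dim\mathcal{K}$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\{\rho_\theta\}\sim^c\{\sigma_\theta\}$.
\item[(ii)] $\{\rho_\theta\}\sim^c_n\{\sigma_\theta\}$.
\item[(iii)] There are decompositions $\rho_\theta=\rho^1_\theta\oplus\rho^2_\theta$ and $\sigma_\theta=\sigma^1_\theta\oplus\sigma^2_\theta$ along subspaces independent of $\theta$, a unitary $U_1$ and an antiunitary $U_2$, such that $\sigma^a_\theta=U_a\rho^a_\theta U_a^{-1}$ for all $\theta$ and $a=1,2$. One of the two summands may be absent.
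\item[(iv)] Each model is mapped to the other by a trace preserving positive map.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{example}
There are two equally informative models, each consisting of six invertible states on $\mathbb{C}^6$, neither of which can be mapped to the other by any trace preserving positive map.
\end{theorem}

Theorem \ref{main} applies to any two nondegenerate models, since we may call the one of larger dimension $\{\rho_\theta\}$. The nondegenerate models include the following.
\begin{itemize}
\item Almost every model with $|\Theta|\geq2$, in every dimension. One of the states serves as the linear combination.
\item Every commutative model, after outcomes with proportional likelihoods are merged.
\item Every model of pure states. Choose a basis $\psi_1,\dots,\psi_n$ among the states and take $\sum_j\epsilon^j|\psi_j\rangle\langle\psi_j|$. As $\epsilon\downarrow0$, its eigenvalues have distinct orders and its eigenvectors tend to the Gram--Schmidt basis. So $(|\langle u_i|\psi_j\rangle|^2)$ tends to an invertible triangular matrix.
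\end{itemize}
Thus Theorem \ref{main} contains the classical statement, and it gives a theorem of Wigner type for arbitrary finite families of pure states.

The proof of Theorem \ref{main} has two parts. First, we continue the Bayes risk analytically in the loss function. This shows that the two models agree, in a suitable sense, on \emph{every} spectral subspace of a linear combination of the states, whether or not that subspace is selected by an optimal test. Second, we reconstruct a model from these subspaces by induction on the dimension. The example is given at the end, and it uses only Lemma \ref{known}.

\bigskip

Put $V=\mathbb{R}^\Theta$, $e=(1,\dots,1)$ and $\rho(x)=\sum_\theta x_\theta\rho_\theta$. More generally, a \emph{pencil} is a linear map $\rho$ from $V$ to the Hermitian operators on a Hilbert space, with $\rho(e)>0$. Its dimension is that of the Hilbert space. For a projection $P$, let $\rho^P$ be the pencil $x\mapsto P\rho(x)P$ on the range of $P$. Define
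\begin{equation}
\Phi_\rho(x_1,\dots,x_k):=\max_M\sum_{a=1}^k\tr M_a\rho(x_a)=\min\{\tr Y\,;\ Y\geq\rho(x_a),\ \forall a\},\label{dual}
\end{equation}
where $M$ runs over the measurements. The second equality is the duality of Holevo and of Yuen, Kennedy and Lax \cite{Holevo}\cite{YKL}. The first lemma is known, and we recall its proof.

\begin{lemma}\label{known}
\cite{Buscemi}\cite{Jencova}\cite{Matsumoto10} We have $\{\rho_\theta\}\sim^c_k\{\sigma_\theta\}$ if and only if $\Phi_\rho=\Phi_\sigma$ on $V^k$. In this case, $k$-valued measurements produce exactly the same families of distributions from the two models.
\end{lemma}

\begin{proof}
Take $x_d=-(l_\theta(d))_\theta$ and sum the risk inequalities over $\theta$. This gives the `only if' part. Conversely, $\Phi_\rho$ is the support function of the compact convex set of the arrays $(\tr M_a\rho_\theta)_{a,\theta}$, so it determines this set.
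\end{proof}

Accordingly, for pencils we write $\rho\sim_k\sigma$ if $\Phi_\rho=\Phi_\sigma$ on $V^k$. Repeating arguments shows that this implies $\rho\sim_j\sigma$ for $j\leq k$.

Call $x\in V$ \emph{regular} if $\rho(x)$ has distinct nonzero eigenvalues $\lambda_i$ and the forms $y\mapsto\langle u_i|\rho(y)|u_i\rangle$ are pairwise non-proportional. Call $\rho$ nondegenerate if it has a regular point. The forms are the derivatives $\partial_y\lambda_i$, so the last condition says that
\[
\prod_{i\neq j}(\lambda_i\,\partial_y\lambda_j-\lambda_j\,\partial_y\lambda_i)\neq0\quad\text{for some }y.
\]
This product is symmetric in the roots of the characteristic polynomial, hence rational in $x$. So the regular points of a nondegenerate pencil form a dense open set. If the dimension is at least two, there is $y$ at which two of the forms have opposite signs. Hence $\rho(x)$ is indefinite on a nonempty open set of regular points. Finally, if $x$ is regular and $P\neq0$ is a spectral projection of $\rho(x)$, then $x$ is regular for $\rho^P$.

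\begin{lemma}\label{spectra}
(a) Suppose $\rho\sim_{k+1}\sigma$, and let $\rho(x)$ and $\sigma(x)$ be invertible. If $P$ and $Q$ project onto their positive spectral subspaces, then $\rho^P\sim_k\sigma^Q$ and $\rho^{1-P}\sim_k\sigma^{1-Q}$.

(b) Suppose $\rho$ is nondegenerate of dimension $n$ and $\rho\sim_n\sigma$. Then $\dim\sigma\geq n$. If $\dim\sigma=n$, then $\rho(x)$ and $\sigma(x)$ have the same characteristic polynomial for all $x$.
\end{lemma}

\begin{proof}
(a) The optimal measurements $(M_0,\dots,M_k)$ for $(0,x,\dots,x)$ are exactly those with $M_0=1-P$. A directional derivative of a support function is the maximum over the optimal set. So, as $\epsilon\downarrow0$,
\[
\Phi_\rho(0,x+\epsilon y_1,\dots,x+\epsilon y_k)=\tr P\rho(x)+\epsilon\,\Phi_{\rho^P}(y_1,\dots,y_k)+o(\epsilon).
\]
Compare this with the same formula for $\sigma$, and then replace $x$ by $-x$.

(b) For $n=1$, use $\Phi_\rho(x)=\tr\rho(x)$. For $n\geq2$, take a regular $x$ with $\rho(x)$ indefinite and $\sigma(x)$ invertible. By (a), $\tr Q\sigma(e)=\tr P\rho(e)>0$, so $Q\neq0$, and likewise $Q\neq1$. By (a) and induction, the ranks of $Q$ and $1-Q$ are at least those of $P$ and $1-P$. If $\dim\sigma=n$, both are equalities, and by induction $\rho(x)$ and $\sigma(x)$ have the same eigenvalues. This holds on a nonempty open set, so the characteristic polynomials agree everywhere.
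\end{proof}

We now pass to complex losses. Extend $\rho$ linearly to $V_{\mathbb{C}}=\mathbb{C}^\Theta$, and let $n=\dim\rho$. A \emph{frame} is a tuple $F=(F_1,\dots,F_n)$ of rank one idempotents, not necessarily Hermitian, with $F_aF_b=0$ for $a\neq b$. Frames form a complex manifold, with local coordinates $K\mapsto(e^KF_ae^{-K})_a$, where $F_aKF_a=0$ for all $a$. For $\mathbf{x}\in V_{\mathbb{C}}^n$ put
\[
f_\rho(\mathbf{x},F):=\sum_a\tr F_a\rho(x_a).
\]
The frame $F$ is a critical point of $f_\rho(\mathbf{x},\cdot)$ if and only if $\sum_a[F_a,\rho(x_a)]=0$, that is,
\begin{equation}
F_a\,\rho(x_a-x_b)\,F_b=0,\quad\forall a\neq b.\label{critical}
\end{equation}
A critical frame is \emph{Morse} if its Hessian, or equivalently the Jacobian of (\ref{critical}), is invertible. It then continues uniquely and holomorphically to nearby $\mathbf{x}$.

Suppose $\mathbf{x}$ is real and $F$ is a Hermitian Morse frame. Then $Y:=\sum_b\rho(x_b)F_b$ is Hermitian and $(Y-\rho(x_a))F_a=0$. We call $F$ \emph{strict} if, for each $a$, the other $n-1$ eigenvalues of $Y-\rho(x_a)$ are positive. By (\ref{dual}), a strict frame satisfies $f_\rho(\mathbf{x},F)=\Phi_\rho(\mathbf{x})$. Its continuation to nearby real $\mathbf{x}$ is Hermitian, by uniqueness, and is again strict.

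\begin{lemma}\label{lift}
Let $x\in V$, let $\rho(x)$ have distinct eigenvalues, and let $P$ be any of its spectral projections, of rank $p$ with $0<p<n$. Let $R$ be a Morse frame of $\rho^P$ at $\mathbf{y}$, and $T$ a Morse frame of $\rho^{1-P}$ at $\mathbf{z}$. Then, for small $\epsilon\neq0$, $\rho$ has a unique critical frame $F(\epsilon)$ near $F(0):=(R,T)$ at
\[
\mathbf{x}(\epsilon):=(x+\epsilon y_1,\dots,x+\epsilon y_p,\ \epsilon z_1,\dots,\epsilon z_{n-p}).
\]
This frame is Morse, it is holomorphic in $(\epsilon,\mathbf{y},\mathbf{z})$ also at $\epsilon=0$, and
\begin{equation}
f_\rho(\mathbf{x}(\epsilon),F(\epsilon))=\tr P\rho(x)+\epsilon f_{\rho^P}(\mathbf{y},R)+\epsilon f_{\rho^{1-P}}(\mathbf{z},T)+O(\epsilon^2).\label{expansion}
\end{equation}
If moreover $\rho(x)$ is invertible, $P$ projects onto its positive spectral subspace, and $R$, $T$ are strict, then $F(\epsilon)$ is strict for small $\epsilon>0$.
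\end{lemma}

\begin{proof}
Split the indices into the groups $a\leq p$ and $a>p$. Divide by $\epsilon$ those equations (\ref{critical}) whose indices are in the same group. At $\epsilon=0$, the resulting system is solved by $F(0)$.

The equations between the groups linearize to $[\rho(x),K']=0$, where $K'=PK(1-P)+(1-P)KP$. This forces $K'=0$. When $K'=0$, the equations within the groups linearize to the Hessians at $R$ and $T$. So the Jacobian is invertible, and the implicit function theorem gives $F(\epsilon)$. Formula (\ref{expansion}) follows from $\tr[K,P]\rho(x)=0$.

For the last assertion, $F(\epsilon)$ is Hermitian by uniqueness. Let $a\leq p$ and $Z(\epsilon)=Y-\rho(x+\epsilon y_a)$. Then $Z(0)=-\rho(x)(1-P)$ is positive definite on the range of $1-P$. Also,
\[
Z(\epsilon)\sum_{b\leq p}F_b(\epsilon)=\epsilon\sum_{b\leq p}\rho(y_b-y_a)F_b(\epsilon).
\]
Hence the $p$ small eigenvalues of $Z(\epsilon)$ are $\epsilon\mu+O(\epsilon^2)$, where $\mu$ runs over the eigenvalues of $\sum_b\rho^P(y_b)R_b-\rho^P(y_a)$. Since $R$ is strict, $p-1$ of these are positive. So $Z(\epsilon)$ has $n-1$ positive eigenvalues. The case $a>p$ is the same, with $Z(0)=\rho(x)P$.
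\end{proof}

For two pencils of dimension $n$, let $\mathcal{C}(\rho,\sigma)$ be the set of triples $(\mathbf{x},F,F')$, where $F$ and $F'$ are Morse frames at $\mathbf{x}$ of $\rho$ and $\sigma$ respectively. This is a complex manifold with local coordinate $\mathbf{x}$. On it we have the holomorphic function
\[
g:=f_\rho(\mathbf{x},F)-f_\sigma(\mathbf{x},F').
\]

Suppose $\rho(x)$ and $\sigma(x)$, $x\in V_{\mathbb{C}}$, have the same distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with spectral idempotents $E_a$ and $E'_a$. For distinct $s_a\in\mathbb{C}$, we call
\[
\big((s_1x,\dots,s_nx),\,E,\,E'\big)
\]
a \emph{spectral point} over $x$. It belongs to $\mathcal{C}(\rho,\sigma)$, because both Hessians are proportional to $\sum_{a<b}(s_a-s_b)(\lambda_a-\lambda_b)K_{ab}K_{ba}$.

If the two characteristic polynomials agree for all $x$, then any two spectral points are joined by a path in $\mathcal{C}(\rho,\sigma)$, up to a relabeling of the indices $a$. Indeed, $s$ and $x$ range over complements of complex hypersurfaces, and these are connected.

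We say that $\rho$ and $\sigma$ are \emph{matched} if their characteristic polynomials agree for all $x$, the roots are distinct for some $x$, and $g$ vanishes near one spectral point. By the identity theorem, $g$ then vanishes on every connected component which contains a spectral point.

\begin{lemma}\label{hereditary}
(a) If $\rho$ is nondegenerate, $\dim\rho=\dim\sigma=n$ and $\rho\sim_n\sigma$, then $\rho$ and $\sigma$ are matched.

(b) Let $\rho$ and $\sigma$ be matched, and let $\rho(x)$, $x\in V$, have distinct eigenvalues. Let $P$ and $Q$ be the spectral projections of $\rho(x)$ and $\sigma(x)$ for an arbitrary nonempty set of eigenvalues. Then $\rho^P$ and $\sigma^Q$ are matched.
\end{lemma}

\begin{proof}
(a) The characteristic polynomials agree by Lemma \ref{spectra}. We show by induction on $n$ that every spectral point is joined by a path to a point where both frames are strict. This suffices. Near such a point, $g=\Phi_\rho-\Phi_\sigma=0$ for real $\mathbf{x}$, and so $g$ vanishes on the whole component.

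For $n=1$, we have $\mathcal{C}(\rho,\sigma)=V_{\mathbb{C}}$, and all real points are strict. For $n\geq2$, take a regular $x$ with $\rho(x)$ indefinite, and let $P$, $Q$ be as in Lemma \ref{spectra}(a). The induction hypothesis applies to $(\rho^P,\sigma^Q)$ and to $(\rho^{1-P},\sigma^{1-Q})$. For each of these pairs, it gives a path from a spectral point over $x$ to a point where both frames are strict.

Apply Lemma \ref{lift} to $\rho$ and $\sigma$ along these paths. By compactness, a single small $\epsilon>0$ serves throughout, and we obtain a path in $\mathcal{C}(\rho,\sigma)$. It starts at a spectral point, by uniqueness, and it ends at a point where both frames are strict. The claim for one spectral point implies it for all.

(b) We may suppose $P\neq1$. Take spectral points over $x$ for the two pairs of compressions, with coordinates $\mathbf{y}$ and $\mathbf{z}$. Keep $\mathbf{z}$ fixed, and let $\mathbf{y}$ vary in a small ball. For each small $\epsilon\neq0$, Lemma \ref{lift} maps this ball to a connected subset of $\mathcal{C}(\rho,\sigma)$ containing a spectral point. So $g$ vanishes there.

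Compare the coefficients of $\epsilon$ in (\ref{expansion}). The terms with $\mathbf{z}$ agree, so $f_{\rho^P}=f_{\sigma^Q}$ on the ball. In particular, take $\mathbf{y}=(s_ax')_a$ with $x'$ near $x$. Then $\sum_as_a\mu_a=\sum_as_a\mu'_a$, where $\mu_a$ and $\mu'_a$ are the eigenvalues of $\rho^P(x')$ and $\sigma^Q(x')$. As $s$ and $x'$ vary in open sets, the characteristic polynomials agree as well.
\end{proof}

The next lemma is the reconstruction step. It is close in spirit to Loewy's theorem \cite{Loewy}, by which principal minors determine a matrix up to diagonal similarity and transposition under certain rank conditions. Here no rank conditions are available, and we use the motion of the eigenvectors instead.

\begin{lemma}\label{rigid}
Matched pencils are related as in (iii) of Theorem \ref{main}.
\end{lemma}

\begin{proof}
We use induction on the dimension $n$. The case $n=1$ is trivial.

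\emph{Step 1: a graph.} Take an open ball $\mathcal{U}\subset V$ on which the common eigenvalues satisfy $\lambda_1<\dots<\lambda_n$. Take orthonormal eigenbases $u_i$ of $\rho(x)$ and $u'_i$ of $\sigma(x)$ which are real analytic in $x\in\mathcal{U}$. Consider the complex valued linear forms
\[
A_{ij}(y):=\langle u_i|\rho(y)|u_j\rangle,\qquad A'_{ij}(y):=\langle u'_i|\sigma(y)|u'_j\rangle,\qquad y\in V,
\]
whose dependence on $x$ is not displayed. By Lemma \ref{hereditary}(b) for one and two eigenvalues, $A_{ii}=A'_{ii}$ and $|A_{ij}|=|A'_{ij}|$. A real linear isometry of $\mathbb{C}$ is a rotation or a reflection, so
\begin{equation}
A'_{ij}=\omega A_{ij}\quad\text{or}\quad A'_{ij}=\omega\overline{A_{ij}}.\label{edge}
\end{equation}
Here and below, $\omega$ and $\omega_i$ are numbers of modulus one which do not depend on $y$. This settles $n=2$, so let $n\geq3$.

Let $G$ be the graph on $\{1,\dots,n\}$ in which $i\neq j$ are adjacent if $A_{ij}\neq0$. Shrinking $\mathcal{U}$, we may suppose that $G$ does not depend on $x$. If $G$ is disconnected, both pencils split along its components, and Lemma \ref{hereditary}(b) and induction apply. So let $G$ be connected.

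Let $T$ be a connected proper subset of the vertices. An invariant subspace of the compression to $T$ is spanned by some of the $u_i$, so this compression is irreducible. By Lemma \ref{hereditary}(b) and induction, a single unitary or antiunitary relates the two compressions to $T$. It maps $u_i$ to a multiple of $u'_i$. Therefore, at each $x$,
\begin{equation}
A'_{ij}=\omega_i\overline{\omega_j}A_{ij}\ \ (\forall i,j\in T)\qquad\text{or}\qquad A'_{ij}=\omega_i\overline{\omega_j}\,\overline{A_{ij}}\ \ (\forall i,j\in T).\label{alternative}
\end{equation}
It suffices to prove (\ref{alternative}) for the set of all vertices, at one point $x$.

\emph{Step 2: moving $x$.} First order perturbation theory gives, for the derivative with respect to $x$ in the direction $z$,
\begin{equation}
\begin{split}
\partial_zA_{ij}(y)={}&\sum_{k\neq i}\frac{A_{ik}(z)A_{kj}(y)}{\lambda_i-\lambda_k}+\sum_{k\neq j}\frac{A_{ik}(y)A_{kj}(z)}{\lambda_j-\lambda_k}\\
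&+\sqrt{-1}\,(\alpha_j(z)-\alpha_i(z))A_{ij}(y),
\end{split}\label{derivative}
\end{equation}
where the real forms $\alpha_i$ are given by $\langle u_i|\partial_zu_i\rangle=\sqrt{-1}\,\alpha_i(z)$. The same holds for $A'$, with forms $\alpha'_i$.

If $i\neq j$ are not adjacent, the left side vanishes, and only common neighbors $k$ contribute on the right. Taking $z=y$ gives
\[
\sum_{k\neq i,j}\frac{\lambda_i+\lambda_j-2\lambda_k}{(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)}A_{ik}(y)A_{kj}(y)=0 .
\]
At most one of the coefficients is zero. This has two consequences for non-adjacent $i\neq j$.
\begin{enumerate}
\item[(A)] If $k$ is their only common neighbor, then $\lambda_i+\lambda_j=2\lambda_k$. By (\ref{derivative}) with general $z$, the forms $A_{ik}$ and $A_{kj}$ are then proportional, and so are $A'_{ik}$ and $A'_{kj}$.
\item[(B)] If they have exactly two common neighbors $k$ and $l$, then the polynomial $A_{ik}A_{kj}A_{jl}A_{li}$ is real valued.
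\end{enumerate}
Suppose $k$ is a cut vertex of $G$. Then (A) applies to any two of its neighbors in different components of $G-k$. So $k\neq n$, and $k$ has exactly two neighbors. Each of these is a leaf or again a cut vertex. Hence either $G$ is a path or it has no cut vertex. In both cases, $S:=\{1,\dots,n-1\}$ is connected.

Take $T=S$ in (\ref{alternative}). Each alternative holds on a closed subset of $\mathcal{U}$, so one of them holds on a smaller ball. Conjugating $\sigma$ if necessary, we may suppose it is the first. The $\omega_i$ can be read off along a spanning tree, so locally they can be taken analytic in $x$. Absorbing them into the $u'_i$, we have $A'_{ij}=A_{ij}$ for all $i,j\in S$ and all $x$ in a ball. Now fix $x$ in this ball. For $i,j\in S$ put
\begin{gather*}
b_i:=A_{in},\qquad b'_i:=A'_{in},\qquad c_i:=(\lambda_n-\lambda_i)^{-1},\\
\kappa_i:=\alpha_i-\alpha'_i,\qquad\kappa_{ij}:=\kappa_i-\kappa_j,\qquad
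\delta_{ij}(z,y):=b'_i(z)\overline{b'_j(y)}-b_i(z)\overline{b_j(y)} .
\end{gather*}
Subtracting the two versions of (\ref{derivative}), we get for $i\neq j$ in $S$
\begin{equation}
c_i\,\delta_{ij}(z,y)+c_j\,\delta_{ij}(y,z)=\sqrt{-1}\,\kappa_{ij}(z)A_{ij}(y).\label{R}
\end{equation}
The $c_i$ are positive and distinct. Exchanging $y$ and $z$ and solving,
\begin{equation}
\delta_{ij}(z,y)=\sqrt{-1}\ \frac{c_i\,\kappa_{ij}(z)A_{ij}(y)-c_j\,A_{ij}(z)\kappa_{ij}(y)}{c_i^2-c_j^2}.\label{solved}
\end{equation}
These identities are preserved if $u_i$ and $u'_i$ are multiplied by a common constant phase.

Call an edge $ij$ in $S$ \emph{bad} if $\kappa_i\neq\kappa_j$. By (\ref{solved}), for $i\neq j$ we have $\delta_{ij}\neq0$ exactly when $ij$ is a bad edge. In particular, both ends of a bad edge lie in the set $N$ of the neighbors of $n$.

Call a set of vertices \emph{real} if the phases of its $u_i$ can be chosen so that all the forms $A_{ij}$ within the set are real valued. A set whose edges are real is itself real if the product of the forms around each chordless cycle is real valued. So a minimal non-real set is either an edge or a chordless cycle with real edges.

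\emph{Step 3: two cases in which we are done.} Suppose $S$ is real, and choose the phases accordingly. Then $\operatorname{Re}\delta_{ij}=0$, by (\ref{solved}) if $i\neq j$ and by (\ref{edge}) if $i=j$. So the families $b_i(y)$ and $b'_i(y)$, regarded as vectors in the plane, have the same inner products. Hence $b'_i=\omega b_i$ for all $i$, or $b'_i=\omega\overline{b_i}$ for all $i$. This gives (\ref{alternative}) for all vertices.

Suppose next that there is no bad edge. For distinct $i,j\in N$, the equation $\delta_{ij}=0$ means that $b'_i=\omega b_i$ and $b'_j=\omega b_j$ with the same $\omega$. So we are done if $|N|\geq2$. If $N=\{k\}$, take a neighbor $m\in S$ of $k$. By (A) for $m$ and $n$, both $b_k$ and $b'_k$ are proportional to $A_{mk}$, and we are done again.

\emph{Step 4: there is no other case.} Assume that $S$ is not real and that a bad edge exists.

First, \emph{every bad edge $ij$ is real}. Otherwise $A_{ij}$ and $\kappa_{ij}$ are linearly independent over $\mathbb{C}$, and the bilinear form $\delta_{ij}$ has rank two by (\ref{solved}). Then $b'_i$ is not proportional to $b_i$, nor $b'_j$ to $b_j$. So (\ref{edge}) gives $b'_i\overline{b'_j}=\omega\overline{b_i}b_j$. Consider the cubic polynomials
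\[
w=b_i\overline{b_j}\,\overline{A_{ij}},\qquad w'=b'_i\overline{b'_j}\,\overline{A_{ij}} .
\]
They have the same modulus. By (\ref{R}) with $z=y$, their difference is purely imaginary and not identically zero. Hence $w'=\overline{w}$. This means $A_{ij}=\omega\overline{A_{ij}}$, so the edge is real after all.

Next, put distinct $i,j\in N$ in the same class if $\delta_{ij}=0$. By the description in Step 3, this is a partition of $N$. There are at least two classes, and the bad edges are exactly the pairs from different classes. A bad edge forms a triangle with $n$, so $G$ is not a path and has no cut vertex. We claim that
\begin{equation}
S\setminus\{k\}\text{ is real whenever some bad edge avoids the vertex }k\in S.\label{avoid}
\end{equation}
Indeed, $N\setminus\{k\}$ meets two classes, so it is connected. Since $G-k$ is connected, so is $S\setminus\{k\}$. Apply (\ref{alternative}) to $G-k$. In the first alternative, $\omega_i$ would be constant on $S\setminus\{k\}$, and no edge there could be bad. So $A_{ij}=\omega_i\overline{\omega_j}\,\overline{A_{ij}}$ on $S\setminus\{k\}$. Changing the phases by square roots of the $\omega_i$ proves (\ref{avoid}).

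We now show that $S=N$. If not, some $m\in S\setminus N$ has a nonempty set $L$ of neighbors in $N$. No edge at $m$ is bad, so $\kappa_k=\kappa_m$ for all neighbors $k$ of $m$. Hence $L$ lies in a single class. Take $l$ in another class, so that $\kappa_l\neq\kappa_m$. Then $l$ is not adjacent to $m$. An edge from $l$ to a neighbor of $m$ is bad, so the set of common neighbors of $m$ and $l$ is exactly $L$.

The set of common neighbors of $m$ and $n$ is also $L$. If $|L|=1$, then (A) gives $\lambda_l=\lambda_n$, which is false. So $|L|\geq2$, and every vertex of $S$ other than $l$ is avoided by some bad edge. By (\ref{avoid}), a minimal non-real subset of $S$ contains $S\setminus\{l\}$. In particular, it contains $m$ and all its neighbors. It is therefore a chordless cycle with real edges, and $m$ has just two neighbors. Choose phases which make $S\setminus\{m\}$ real. By (B) for $m$ and $l$, one choice of the phase of $u_m$ makes both edges at $m$ real valued. So $S$ is real, contrary to the assumption. Thus $S=N$.

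Fix $y$ at which none of the nonzero forms among $A_{ij}$ and $\kappa_{ij}$ vanishes. Choose the phases so that $b'_i(y)=\overline{b_i(y)}$ for all $i\in S$, and put $\beta_{ij}:=\operatorname{Im}\big(b_i(y)\overline{b_j(y)}\big)$. Then (\ref{R}) with $z=y$ reads
\begin{equation}
\kappa_{ij}(y)A_{ij}(y)=-2(c_i+c_j)\beta_{ij}.\label{last}
\end{equation}
So $A_{ij}(y)$ is a nonzero real number on each bad edge. Since bad edges are real, their forms are real valued with these phases. As $S$ is not real, some edge $ij$ inside a class has a form which is not real valued.

Take $k$ in another class. Then $A_{ij}A_{jk}A_{ki}$ is not real valued, and (\ref{avoid}) forces $S=\{i,j,k\}$. Choose $y$ again so that, in addition, this product is not real at $y$, and choose the phases as before. Then $\eta:=\operatorname{Im}A_{ij}(y)\neq0$.

Let $B$ be the $3\times3$ block of $\rho(y)$ on $S$, and let $b$ be the column $(b_l(y))_{l\in S}$. The matrices of $\rho(y)$ and $\sigma(y)$ differ only in that $b$ is replaced by $\overline{b}$. Their third powers have the same trace, and so do their fourth powers. This gives $b^\dagger B^2b=\overline{b}^{\,\dagger}B^2\overline{b}$, or
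\[
\sum_{l,m\in S}\operatorname{Im}(B^2)_{lm}\,\beta_{lm}=0 .
\]
Here $\beta_{ij}=0$, $\operatorname{Im}(B^2)_{ik}=\eta B_{jk}$ and $\operatorname{Im}(B^2)_{jk}=-\eta B_{ik}$. Using (\ref{last}) and $\kappa_i=\kappa_j$, we arrive at
\[
0=\eta\,(B_{jk}\beta_{ik}-B_{ik}\beta_{jk})=\frac{2\eta\,\beta_{ik}\beta_{jk}\,(c_i-c_j)}{\kappa_{ik}(y)} .
\]
But $\beta_{ik}$ and $\beta_{jk}$ are nonzero by (\ref{last}), and $c_i\neq c_j$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) implies (ii) by definition. (ii) implies (iii) by Lemmas \ref{known}, \ref{spectra}(b), \ref{hereditary}(a) and \ref{rigid}. Suppose (iii), and let $X_{11}$ and $X_{22}$ be the diagonal blocks of $X$. Then
\[
\Gamma(X):=U_1X_{11}U_1^{-1}\oplus U_2X_{22}^\dagger U_2^{-1}
\]
is linear, positive and trace preserving, and it satisfies (\ref{transform}). The map in the other direction is constructed in the same way. Finally, (iv) implies (i), since the dual of a trace preserving positive map takes measurements to measurements.
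\end{proof}

Tests alone would not suffice in (ii), even for two states. Let $J_x$, $J_z$ be the spin one matrices, let $X$, $Z$ be the Pauli matrices, and put
\[
\rho_0=\frac{2+J_z}{6},\quad\rho_1=\frac{2+J_x}{6},\qquad
\sigma_0=\frac{2+(Z\oplus0)}{6},\quad\sigma_1=\frac{2+(X\oplus0)}{6}.
\]
Both models are nondegenerate. Since $\rho(x)$ and $\sigma(x)$ have the same eigenvalues for all $x$, the relation $\sim^c_2$ holds. But only the first model is irreducible, so $\sim^c_3$ fails by Theorem \ref{main}.

\bigskip

It remains to give the example for Theorem \ref{example}. Identify the quaternions $\mathbb{H}$ with $2\times2$ complex matrices in the usual way, so that $\overline{v}=v^\dagger$ and $\tr v=2\operatorname{Re}v$. For $v\in\mathbb{H}$ and $c\in\mathbb{R}$, define an operator on $\mathbb{C}^6$ by
\[
X(v,c):=\left[
\begin{array}{ccc}
0&v&0\\
\overline{v}&0&c\\
0&c&0
\end{array}\right].
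\]
Its eigenvalues are $0$ and $\pm\sqrt{|v|^2+c^2}$, each taken twice. Let $(v_\theta,c_\theta)$ run over the six pairs
\[
(0,0),\quad(1,0),\quad(\mathbf{i},0),\quad(\mathbf{j},0),\quad(\mathbf{k},0),\quad(0,1),
\]
and define the invertible states
\[
\rho_\theta:=\frac{2+X(v_\theta,c_\theta)}{12},\qquad\sigma_\theta:=\frac{2+X(\overline{v_\theta},c_\theta)}{12}.
\]
Thus, if $\rho(x)=t+X(v,c)$, then $\sigma(x)=t+X(\overline{v},c)$. This relation is symmetric in the two models.

We first show that they are equally informative. Let $Y$ attain the minimum in (\ref{dual}) for $\rho$. The quaternionic matrices are those commuting with a fixed antiunitary $J$ with $J^2=-1$. Replacing $Y$ by $(Y+JYJ^{-1})/2$, we may suppose that $Y$ is a $3\times3$ quaternionic Hermitian matrix. Define $Y'$ by
\[
Y=\left[
\begin{array}{ccc}
a_1&p&r\\
\ast&a_2&q\\
\ast&\ast&a_3
\end{array}\right],\qquad
Y':=\left[
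\begin{array}{ccc}
a_1&\overline{p}&\overline{r}\\
\ast&a_2&r\,\overline{q}\,r^{-1}\\
\ast&\ast&a_3
\end{array}\right],
\]
where the lower entries make the matrices Hermitian, and $r\,\overline{q}\,r^{-1}$ is read as $\overline{q}$ if $r=0$.

For any $x$, the matrices $W=Y-\rho(x)$ and $W'=Y'-\sigma(x)$ have the same diagonal. Since $c$ is real, their off-diagonal entries have the same moduli. The real part of a quaternionic product is unchanged by conjugation and by cyclic permutation, so
\begin{align*}
\operatorname{Re}W'_{12}W'_{23}W'_{31}&=\operatorname{Re}\,\overline{(p-v)}\ r\ \overline{(q-c)}\\
&=\operatorname{Re}\,(p-v)(q-c)\,\overline{r}=\operatorname{Re}W_{12}W_{23}W_{31}.
\end{align*}
Consequently $\tr W^m=\tr W'^{\,m}$ for $m=1,2,3$. The eigenvalues of both matrices come in equal pairs, so $W$ and $W'$ have the same spectrum. Hence $Y'\geq\sigma(x_a)$ for all $a$, while $\tr Y'=\tr Y$. This gives $\Phi_\sigma\leq\Phi_\rho$, and equality follows by symmetry. By Lemma \ref{known}, the two models have exactly the same measurement statistics.

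Now suppose that a trace preserving positive map $\Gamma$ satisfies (\ref{transform}). Then $\Gamma(1)=1$ and $\Gamma(X(v,c))=X(\overline{v},c)$. We use a standard consequence of Kadison's inequality $\Gamma(H^2)\geq\Gamma(H)^2$, valid for Hermitian $H$ \cite{Kadison}\cite{Stormer}. For $H=X(v,c)$ the two sides have the same trace, so they are equal. Applying the inequality to $H+sK$ for small $s$ of both signs, we get
\[
\Gamma(\{H,K\})=\{\Gamma(H),\Gamma(K)\}
\]
for all Hermitian $K$, where $\{H,K\}=HK+KH$.

Let $v[ij]$ be the Hermitian matrix with $v$ at $(i,j)$, $\overline{v}$ at $(j,i)$, and zeros elsewhere. From $\{w[12],1[23]\}=w[13]$ and $\{1[12],w[13]\}=w[23]$, we obtain
\[
\Gamma(w[13])=\overline{w}[13],\qquad\Gamma(w[23])=\overline{w}[23].
\]
Then $\{v[12],w[23]\}=(vw)[13]$ gives $\overline{v}\,\overline{w}=\overline{vw}$ for all $v,w\in\mathbb{H}$. This is false for $v=\mathbf{i}$ and $w=\mathbf{j}$. By symmetry, there is no map in the opposite direction either, and Theorem \ref{example} is proved.

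Thus a twofold degeneracy of the spectra already destroys the conclusion of Theorem \ref{main}. We have not decided whether such an example exists with $|\Theta|=2$, or with one model nondegenerate and the other degenerate of larger dimension.

\end{document}
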